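\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\renewcommand{\Re}{\mathbf{Re}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\U}{\mathbf{U}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\artanh}{artanh}

\title{Frequency Theorem under delayed information:\\ a staircase law for systems with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Frequency Theorem of Nalitolela and Dokuchaev for discrete-time systems with multiplicative noise concerns nonrandom controls. We determine how far it extends to controls that observe the noise with a delay of $d$ steps. Consider systems with $n\ge2$ states whose second-moment operator has spectral radius at most $r^2<1$, and functionals with a nonpositive state weight and no cross term. The frequency inequality guarantees an optimal control for all such problems exactly when its state weight is multiplied by at least a certain factor $K$. We show that $K$ is within absolute constant factors of $\lceil\tau\rceil$, where $\tau=n(1+r)/((1-r)(d+2))$. If $n\to\infty$ and $\tau$ tends to a finite noninteger limit $\tau_0$, then $K$ tends to the integer $\lceil\tau_0\rceil$. For general quadratic functionals we show that $n(1+r)/(1-r)$ is the critical delay as $n\to\infty$. At any fixed larger multiple of it, an exponentially small relative margin in the frequency inequality suffices. At any fixed smaller multiple, no fixed relative margin below one suffices.
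\end{abstract}

\section{Introduction}\label{intro}
The Frequency Theorem of Yakubovich \cite{Y62} and its discrete-time form, due to Szeg\H{o} and Kalman \cite{SK}, allow one to test an indefinite linear-quadratic problem one frequency at a time. For systems with multiplicative noise and adapted controls, the standard criteria are stated in the time domain. They include the stochastic bounded real lemmas of \cite{HP,EHP} and the coercivity condition that Damm and Jacob \cite{DJ} proposed as a substitute for the frequency inequality; see also the survey \cite{PU}. Delays were treated by Zhang, Li, Xu and Fu \cite{ZLXF} for nonnegative weights, and by Ni, Yiu, Zhang and Zhang \cite{NYZZ} for indefinite weights on a finite horizon. Their criteria are systems of coupled Riccati-like equations whose size grows with the delay.

Dokuchaev \cite{D84}, for It\^o equations, and Nalitolela and Dokuchaev \cite{ND}, in discrete time, found that an ordinary frequency inequality is enough when the controls are nonrandom. The noise then enters only through a pair of Lyapunov equations. A nonrandom control is one that receives its information with infinite delay. We ask what remains of the theorem of \cite{ND} when the delay $d$ is finite.

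The answer is governed by the time $n(1+r)/(1-r)$, where $n$ is the dimension and $r^2<1$ bounds the spectral radius of the second-moment operator. Count the intervals of length $d+2$ needed to cover this time. For a nonpositive state weight and no cross term, we show that this integer is the factor by which the frequency inequality can understate the state cost. The statement is exact for $r=0$ and holds up to absolute constants for all $n\ge2$. It is asymptotically exact as $n\to\infty$, uniformly in $r$, when the ratio of the two lengths has a finite noninteger limit. We also show that the same time is the critical delay for general functionals. We know of no earlier sharp comparison between the frequency inequality and solvability under delayed information.

Two ingredients have deterministic precedents. The quantity $n(1+r)/(1-r)$ is familiar from inequalities of Bernstein and Nikolskii type for rational functions \cite{BZ}. Bounds on powers of a contraction in terms of its spectral radius go back to Pt\'ak \cite{P68}, and Szehr, Reeb and Wolf \cite{SRW} obtained such bounds for power-bounded maps. Their bounds involve the degree of the minimal polynomial, which for a second-moment operator can be of order $n^2$. Lemma \ref{transient} below uses positivity to obtain a bound with $n$ in its place, and this is what locates the critical delay.

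\section{Problem Statement}\label{problem}
Let $(\F_t)_{t\ge0}$ be a filtration on a probability space, with $\F_t=\F_0$ for $t<0$. We fix a real adapted noise $\xi_t$ such that
\[
\E(\xi_{t+1}\mid\F_t)=0,\qquad \E(\xi_{t+1}^2\mid\F_t)=1 .
\]
Nothing else is assumed about its distribution. For real random sequences we write $(x,y)=\sum_{t\ge0}\E x_t^\top y_t$ and $\|x\|^2=(x,x)$. For a matrix $W\ge0$ we write $\|x\|_W^2=(x,Wx)$.

Given an integer $d\ge0$, the problem is to minimize
\begin{equation}\label{cost}
\Phi(u)=\sum_{t=0}^{\infty}\E\left[x_t^\top Gx_t+2x_t^\top\gamma u_t+u_t^\top\Gamma u_t\right]
\end{equation}
over the Hilbert space
\begin{equation}
\U_d=\left\{u:\ u_t\in\mathbb R^m\text{ is $\F_{t-d}$-measurable},\ \|u\|<\infty\right\}
\end{equation}
subject to
\begin{equation}\label{system}
x_{t+1}=Ax_t+bu_t+Cx_t\xi_{t+1},\qquad x_0=a .
\end{equation}
Here $x_t\in\mathbb R^n$, all matrices are real and constant, and $G$ and $\Gamma$ are symmetric. The vector $a$ is $\F_0$-measurable and square integrable. The class $\U$ used in \cite{ND} consists of the nonrandom elements of $\U_d$.

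Throughout, $\rho$ denotes the spectral radius, and we assume that
\begin{equation}\label{stable}
\rho(A\otimes A+C\otimes C)\le r^2,\qquad 0\le r<1 .
\end{equation}
We put
\[
\kappa=\frac{1+r}{1-r},\qquad h=d+2,\qquad \tau=\frac{n\kappa}{h}.
\]
The map $\cL(X)=A^\top XA+C^\top XC$ preserves the order of symmetric matrices and has spectral radius at most $r^2$. Since $(A^k)^\top A^k\le\cL^k(I)$, we also have $\rho(A)\le r$.

Let $\Psi_{t,s}=(A+C\xi_t)\cdots(A+C\xi_{s+1})$ for $t>s$, and $\Psi_{s,s}=I$. For square integrable $\F_s$-measurable vectors $y,y'$ and a nonrandom matrix $M$, successive conditioning gives
\begin{equation}\label{moments}
\E(\Psi_{t,s}y\mid\F_s)=A^{t-s}y,\qquad
\E(\Psi_{t,s}y)^\top M\Psi_{t,s}y'=\E y^\top\cL^{t-s}(M)y' .
\end{equation}
By \eqref{stable}, \eqref{moments} and Young's convolution inequality, the map $(a,u)\mapsto x$ is bounded. Thus $\Phi$ is a continuous quadratic functional on $\U_d$, and its quadratic part $\Phi_0$ is obtained by setting $a=0$. If $\Phi_0(u)\ge\delta\|u\|^2$ on $\U_d$ with $\delta>0$, then there is a unique optimal control for every $a$. If $\Phi_0$ takes a negative value, then $\inf\Phi=-\infty$ for every $a$.

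\section{Main Results}\label{results}
For a symmetric matrix $M$, let
\[
H(M)=\sum_{k\ge0}\cL^k(M),\qquad \Theta(M)=M+C^\top H(M)C .
\]
Then $H=H(G)$ and $\Theta=\Theta(G)$ solve the Lyapunov equations $A^\top HA-H+\Theta=0$ and $\Theta-C^\top HC-G=0$ of \cite{ND}. Let $g(z)=(zI-A)^{-1}$, and let $\zeta$ be the unit circle. For $\mu\ge0$ define the hermitian form
\[
\mathcal F_\mu(x,u)=\mu\,x^*\Theta(G)x+2\Re\,x^*\gamma u+u^*\Gamma u .
\]

\begin{condition}\label{freq}
There is $\delta>0$ such that $\mathcal F_\mu(g(z)bu,u)\ge\delta|u|^2$ for all $z\in\zeta$ and $u\in\mathbb C^m$.
\end{condition}

For $\mu=1$ this is the strict frequency inequality of \cite{ND}, which gives a unique optimal control in $\U$. The first theorem finds the factor $\mu$ required for $\U_d$.

\begin{theorem}\label{main}
Let $n\ge2$, $0\le r<1$ and $d\ge0$. Consider all problems \eqref{cost}--\eqref{stable} with $G\le0$, $\gamma=0$ and any $m$. There is a number $K=K(n,r,d)\ge1$ with the following two properties. If Condition \ref{freq} holds with $\mu\ge K$, then a unique optimal control exists in $\U_d$. If $0\le\mu<K$, then some problem of this class satisfies Condition \ref{freq} and has $\inf_{\U_d}\Phi=-\infty$. Moreover:
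\begin{enumerate}[i)]
\item $K(n,0,d)=\lceil n/(d+2)\rceil$.
\item $10^{-4}\lceil\tau\rceil\le K\le5\lceil\tau\rceil$.
\item For every $\varepsilon\in(0,1)$ there is $N$, depending only on $\varepsilon$, such that
\[
(1-\varepsilon)\lceil(1-\varepsilon)\tau\rceil\le K\le(1+\varepsilon)\lceil(1+\varepsilon)\tau\rceil
\qquad\text{whenever } n\ge N \text{ and } d+2\ge N\kappa .
\]
\end{enumerate}
In particular, let $n\to\infty$, and let $r$ and $d$ vary in any way such that $\tau\to\tau_0\in(0,\infty)\setminus\mathbb Z$. Then
\begin{equation}\label{stair}
K(n,r,d)\longrightarrow\lceil\tau_0\rceil .
\end{equation}
\end{theorem}

All the lower bounds come from explicit systems with one control and a weight $G$ of rank one. For the smallest example behind i), take $n=3$, $d=0$, and
\[
y_t=u_{t-1}+u_{t-3}\xi_{t-1},\qquad \Phi_0(u)=3\|u\|^2-\|y\|^2 ,
\]
where $u_t=0$ for $t<0$. On $\U$ we have $\|y\|^2=2\|u\|^2$, and the inequality of \cite{ND} holds with $\delta=1$. On $\U_0$ the ratio $\|y\|^2/\|u\|^2$ comes arbitrarily close to $4$, so $\Phi$ is unbounded below.

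The first step of the staircase \eqref{stair} is present for general $G$ and $\gamma$. To measure the margin in the frequency inequality, choose any $W\ge0$ and $R\ge0$ such that
\begin{equation}\label{major}
\pm\begin{bmatrix}G&\gamma\\ \gamma^\top&0\end{bmatrix}\le\begin{bmatrix}W&0\\0&R\end{bmatrix},
\end{equation}
and put $\mathcal F^+(x,u)=x^*\Theta(W)x+u^*Ru$. We say that the frequency inequality holds with \emph{relative margin} $\beta$ if, for some $\delta>0$,
\begin{equation}\label{margin}
(\mathcal F_1-\beta\mathcal F^+)(g(z)bu,u)\ge\delta|u|^2\qquad(\forall z\in\zeta,\ \forall u\in\mathbb C^m).
\end{equation}

\begin{theorem}\label{threshold}
Consider problems \eqref{cost}--\eqref{stable}, with $W$ and $R$ as in \eqref{major}.
\begin{enumerate}[i)]
\item Let $\sigma>1$ and $d\ge\sigma n\kappa$. Put $\theta=\sqrt{1-1/\sigma}$, so that $\sigma\theta>\artanh\theta$, and
\[
\varepsilon_n=\sqrt{1+1/\theta}\;e^{-2n(\sigma\theta-\artanh\theta)} .
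\]
If \eqref{margin} holds with $\beta=2\varepsilon_n(1+\varepsilon_n)$, then a unique optimal control exists in $\U_d$.
\item Let $0<\sigma<1$ and $0\le\beta<1$, and let $n$ be sufficiently large in terms of $\sigma$ and $\beta$. For every $r$ and every $d\le\sigma n\kappa$ there is a problem with $\gamma=0$, $W=-G$ and $R=0$ that satisfies \eqref{margin} and has $\inf_{\U_d}\Phi=-\infty$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{main}}
We take $a=0$ and $u\in\U_d$. The first step is to split the state according to the time at which the noise first acts. Let
\[
v_{t+1}=Av_t+bu_t,\qquad v_0=0 .
\]
Then $v_t$ is $\F_{t-d-1}$-measurable. Define $x^{(0)}=v$ and
\[
x^{(\ell)}_t=\Psi_{t,t-\ell+1}Cv_{t-\ell}\,\xi_{t-\ell+1}\quad(1\le\ell\le t),\qquad x_t^{(\ell)}=0\quad(\ell>t).
\]
Since $x_{t+1}-v_{t+1}=(A+C\xi_{t+1})(x_t-v_t)+Cv_t\xi_{t+1}$, we have $x=\sum_{\ell\ge0}x^{(\ell)}$. For symmetric $M$ put $M_0=M$ and $M_\ell=C^\top\cL^{\ell-1}(M)C$ for $\ell\ge1$. Then $\sum_{\ell\ge0} M_\ell=\Theta(M)$.

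\begin{lemma}\label{layers}
For every symmetric $M$,
\begin{align*}
(x^{(\ell)},Mx^{(\ell)})&=(v,M_\ell v)&&(\ell\ge0),\\
(x^{(\ell)},Mx^{(\ell+j)})&=0&&(\ell\ge0,\ 1\le j\le d+1),\\
(x^{(j)},\gamma u)&=0&&(1\le j\le d).
\end{align*}
If $u\in\U$, then the second identity holds for all $j\ge1$.
\end{lemma}
\begin{proof}
The first identity follows from \eqref{moments}. So does
\begin{equation}\label{centered}
\E(x_s^{(j)}\mid\F_{s-j})=0\qquad(j\ge1),
\end{equation}
which gives the third identity. For the second, let $t\ge\ell+j$ and $s=t-\ell$. Then $x_t^{(\ell+j)}=\Psi_{t,s}x_s^{(j)}$. For $\ell\ge1$, \eqref{moments} yields
\[
\E(x_t^{(\ell)})^\top Mx_t^{(\ell+j)}
=\E(Cv_s\xi_{s+1})^\top\cL^{\ell-1}(M)(A+C\xi_{s+1})x_s^{(j)}
=\E v_s^\top M_\ell x_s^{(j)} .
\]
The outer terms also agree for $\ell=0$. If $j\le d+1$, or if $u\in\U$, then $v_s$ is $\F_{s-j}$-measurable, and the last expectation vanishes by \eqref{centered}.
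\end{proof}

In particular, $\|x^{(\ell)}\|$ decays geometrically, so the series for $x$ converges in norm. Any $h$ consecutive terms of this series are orthogonal. The next two lemmas show that the terms with $\ell$ well beyond $n\kappa$ contribute little.

\begin{lemma}\label{transient}
Let $W\ge0$, $H=H(W)$ and $0<\theta<1$. Then for all $k\ge0$,
\[
\cL^k(H)\le q^{2n}\omega^{2k}H,\qquad\text{where}\quad
q=\frac{1+\theta}{1-\theta},\quad \omega=\frac{1+rq}{q+r}=\frac{\kappa-\theta}{\kappa+\theta}.
\]
\end{lemma}
\begin{proof}
Both sides are continuous in $W$ and $r$. We may therefore assume that $W>0$ and that $\rho(\cL)<r^2$. Since $\cL(H)=H-W$, a change of state coordinates gives $H=I$ and $\cL(I)\le I$. The matrix $D=\sum_{k\ge0}r^{-2k}\cL^k(I)$ is positive definite and satisfies $\cL(D)\le r^2D$. We shall find a function of $D$ that decays at the rate $\omega^2$ and has condition number at most $q^{2n}$.

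For $\beta>0$ let $\varphi_\beta(\lambda)=\lambda/(\lambda+\beta)$. We recall a standard argument on parallel sums \cite{AD,Ando}. Diagonalizing $D$ shows that
\[
x^\top\varphi_\beta(D)x=\min_{y+z=x}\left(|y|^2+\beta^{-1}z^\top Dz\right).
\]
Any splitting $x=y+z$ induces splittings of $Ax$ and $Cx$. Hence
\[
x^\top\cL(\varphi_\beta(D))x\le y^\top\cL(I)y+\beta^{-1}z^\top\cL(D)z\le|y|^2+\beta^{-1}r^2z^\top Dz .
\]
Minimizing over splittings, we obtain
\begin{equation}\label{jensen}
\cL(\varphi_\beta(D))\le\varphi_\beta(r^2D).
\end{equation}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D$. Write the set $S=\bigcup_{j=1}^n[r\lambda_j/q,\ r\lambda_jq]$ as a union of disjoint closed intervals $[\beta_i',\beta_i]$, and define
\[
f(\lambda)=\exp\left(-\int_S\frac{dt}{\lambda+t}\right)=\prod_i\frac{\lambda+\beta_i'}{\lambda+\beta_i}.
\]
The residue of $f$ at $-\beta_i$ is
\[
(\beta_i'-\beta_i)\prod_{j\ne i}\frac{\beta_j'-\beta_i}{\beta_j-\beta_i},
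\]
which is negative because the intervals are disjoint. Thus $f=f(0)+\sum_ic_i\varphi_{\beta_i}$ with $f(0)>0$ and all $c_i>0$. From \eqref{jensen} and $\cL(I)\le I$ we get $\cL(f(D))\le f(r^2D)$.

Since $\int_Sdt/t\le2n\log q$, we have $q^{-2n}\le f\le1$ on $[0,\infty)$. Also, for each $j$,
\[
\log\frac{f(\lambda_j)}{f(r^2\lambda_j)}
\ge\int_{r\lambda_j/q}^{r\lambda_jq}\left(\frac1{r^2\lambda_j+t}-\frac1{\lambda_j+t}\right)dt
=2\log\frac{q+r}{1+rq}.
\]
Therefore $\cL(f(D))\le\omega^2f(D)$, and $\cL^k(I)\le q^{2n}\cL^k(f(D))\le q^{2n}\omega^{2k}I$. This proves Lemma \ref{transient}.
\end{proof}

\begin{lemma}\label{tail}
Let $W\ge0$ and $0<\theta<1$. For an integer $L\ge1$ put
\[
\eta_L=\exp\left(2n\artanh\theta-2\theta(L-1)/\kappa\right).
\]
Then
\[
\sum_{\ell\ge L}W_\ell\le\eta_L^2\,\Theta(W),\qquad
\Big\|\sum_{\ell\ge L}x^{(\ell)}\Big\|_W\le\eta_L\sqrt{1+\frac{\kappa}{\theta h}}\;\|v\|_{\Theta(W)} .
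\]
\end{lemma}
\begin{proof}
The first sum equals $C^\top\cL^{L-1}(H(W))C$. The first inequality follows from Lemma \ref{transient}, because $q=e^{2\artanh\theta}$, $\omega\le e^{-2\theta/\kappa}$ and $C^\top H(W)C\le\Theta(W)$.

Let $\chi=e^{-2\theta h/\kappa}$ and $T_i=\sum_{\ell\ge L+ih}(v,W_\ell v)$. Then $T_i\le\chi^{2i}\eta_L^2\|v\|^2_{\Theta(W)}$, and so
\[
\sum_{i\ge0}\chi^{-i}(T_i-T_{i+1})=T_0+(1-\chi)\sum_{i\ge1}\chi^{-i}T_i\le(1+\chi)\,\eta_L^2\|v\|^2_{\Theta(W)} .
\]
By Lemma \ref{layers}, the sum of the $x^{(\ell)}$ over $L+ih\le\ell<L+(i+1)h$ has squared seminorm $T_i-T_{i+1}$. The triangle and Cauchy--Schwarz inequalities give
\[
\Big\|\sum_{\ell\ge L}x^{(\ell)}\Big\|_W^2\le\Big(\sum_{i\ge0}\sqrt{T_i-T_{i+1}}\Big)^2\le\frac{1+\chi}{1-\chi}\,\eta_L^2\|v\|^2_{\Theta(W)} .
\]
Finally, $(1+\chi)/(1-\chi)=\coth(\theta h/\kappa)\le1+\kappa/(\theta h)$.
\end{proof}

\paragraph{The number $K$.}
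For $W\ge0$, let $\Lambda_d$ and $\Lambda$ be the suprema of $\|x\|_W^2$ over the unit balls of $\U_d$ and $\U$, respectively. By Lemma \ref{layers}, $\|x\|_W=\|v\|_{\Theta(W)}$ on $\U$. The usual formula for the gain of a stable deterministic filter gives
\[
\Lambda=\max_{z\in\zeta}\lambda_{\max}\left(b^\top g(z)^*\Theta(W)g(z)b\right).
\]
Parseval's identity, applied to each sample path, shows that $\|v\|^2_{\Theta(W)}\le\Lambda\|u\|^2$ on $\U_d$ as well.

Define $K$ to be the least constant such that $\Lambda_d\le K\Lambda$ for all $W\ge0$ and all systems \eqref{system}--\eqref{stable} with $n$ states. Clearly $K\ge1$, and $K$ does not increase with $d$. For an integer $J\ge1$, split the terms with $\ell<Jh$ into $J$ blocks of length $h$. Lemma \ref{layers} and the Cauchy--Schwarz inequality give
\begin{equation}\label{head}
\Big\|\sum_{\ell<Jh}x^{(\ell)}\Big\|_W^2\le J\sum_{\ell<Jh}(v,W_\ell v)\le J\|v\|^2_{\Theta(W)} .
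\end{equation}
Together with Lemma \ref{tail}, this shows that $K$ is finite and that
\begin{equation}\label{upper}
\sqrt K\le\sqrt J+\eta_{Jh}\sqrt{1+\frac{\tau}{n\theta}},\qquad
\eta_{Jh}\le e^{2\theta}\,e^{-2n(\theta J/\tau-\artanh\theta)} .
\end{equation}

We check the two properties of $K$ stated in the theorem. Let $G\le0$ and $\gamma=0$, and let Condition \ref{freq} hold with $\mu\ge K$. Then $\Gamma>0$, and after a linear change of the control we may assume $\Gamma=I$. With $W=-G$, the condition says that $\mu\Lambda<1$. Hence $\Lambda_d<1$, and $\Phi_0(u)\ge(1-\Lambda_d)\|u\|^2$ gives a unique optimal control.

If $0\le\mu<K$, choose a system, a weight $W$ and a number $c$ with $\mu\Lambda<c<\Lambda_d$. For $G=-W$, $\gamma=0$ and $\Gamma=cI$, Condition \ref{freq} holds while $\Phi_0$ takes a negative value on $\U_d$.

\paragraph{Upper bounds.}
For i), let $r=0$, so that $\cL$ is nilpotent. The subspaces $Z_k=\ker\cL^k(I)$ satisfy $Z_0=\{0\}$ and $Z_{k+1}=\{x:Ax\in Z_k,\ Cx\in Z_k\}$. They increase, remain constant once two consecutive ones agree, and eventually equal $\mathbb R^n$. Thus $\cL^n(I)=0$ and $W_\ell=0$ for $\ell\ge n$. Now \eqref{head} gives $K\le\lceil n/h\rceil$.

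For ii), take $\theta=1/2$ and $J=2\lceil\tau\rceil$ in \eqref{upper}. As $n\ge2$, we have $\eta_{Jh}\le e(3/e^2)^n<1/2$ and $1+\tau/(n\theta)\le J$. Hence $K\le9J/4\le5\lceil\tau\rceil$.

For iii), take $J=\lceil(1+\varepsilon)\tau\rceil$, and fix $\theta$ so small that $c=(1+\varepsilon)\theta-\artanh\theta>0$. Then \eqref{upper} gives $\sqrt{K/J}\le1+e^{2-2cn}\sqrt{1+1/\theta}$. So $K\le(1+\varepsilon)J$ once $n$ is large in terms of $\varepsilon$.

\paragraph{Lower bounds.}
The examples use the noise to build an isometry, in the spirit of the Fock space models of \cite{Pop}. Let $\mathcal H$ be the Hilbert space of real adapted scalar sequences with finite norm. Given real numbers $\psi_1,\psi_2,\dots$ with $\sum_j\psi_j^2=1$, define
\begin{equation}\label{V}
(Vp)_t=\sum_{j=1}^t\psi_j\,p_{t-j}\,\xi_{t-j+1}\quad(p\in\mathcal H),\qquad
\alpha=\Big(\sum_{j\ge h}\psi_j^2\Big)^{1/2}.
\end{equation}

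\begin{lemma}\label{amplify}
The operator $V$ is an isometry of $\mathcal H$. Let $f(w)=\sum_{j\ge0}f_jw^j$ have real, absolutely summable coefficients. Suppose that a system with $m=1$ has an output $c^\top x=f(V)p$, where $p_0=0$ and $p_{t+1}=u_t$. Then, for $W=cc^\top$,
\[
\Lambda=\sum_jf_j^2,\qquad \Lambda_d\ge\alpha^2f(1)^2 .
\]
\end{lemma}
\begin{proof}
Define $V'$ by keeping only the terms with $j\ge h$ in the formula for $V$. For $p,p'\in\mathcal H$, the expectation $\E p_s\xi_{s+1}p'_{t}\xi_{t+1}$ equals $\E p_tp_t'$ if $s=t$ and vanishes otherwise. Hence
\begin{equation}\label{iso}
(Vp,Vp')=(p,p'),\qquad (V'p,Vp')=(V'p,V'p')=\alpha^2(p,p').
\end{equation}
Sequences in the range of $V$ have zero mean. So for nonrandom $p$ and $i<j$ we have $(V^ip,V^jp)=(p,V^{j-i}p)=0$. This gives the value of $\Lambda$.

For the second claim we may assume $\alpha>0$. Fix a nonrandom unit vector $e\in\mathcal H$, and let $y_N=N^{-1/2}\sum_{i=0}^{N-1}V^ie$. Then $\|y_N\|=1$ and $\|Vy_N-y_N\|^2=2/N$. Since $V^*V=I$, it follows that $V^*y_N-y_N\to0$. As $\sum|f_j|<\infty$, we get $f(V)^*y_N-f(1)y_N\to0$.

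Take $p=\alpha^{-1}V'y_N$. Then $\|p\|=1$, $p_0=0$, and $p_{t+1}$ is measurable with respect to $\F_{t+2-h}=\F_{t-d}$. Thus $p$ comes from a control of norm one in $\U_d$. By \eqref{iso},
\[
(f(V)p,y_N)=f(1)(p,y_N)+o(1)=f(1)(p,Vy_N)+o(1)=\alpha f(1)+o(1).
\]
Letting $N\to\infty$ proves Lemma \ref{amplify}.
\end{proof}

Suppose that $\psi_j=c_0^\top A_0^{j-1}b_0$, where $A_0$ is a lower triangular $k\times k$ matrix with all diagonal entries equal to $r$. Put $J=\lceil n/k\rceil$ and consider the cascade
\[
p_{t+1}=u_t,\qquad z^i_{t+1}=A_0z^i_t+b_0\,y^{i-1}_t\xi_{t+1}\quad(1\le i<J),\qquad y^0=p,\quad y^i=c_0^\top z^i .
\]
It has $1+(J-1)k\le n$ states, and we add zero states to reach $n$. Its matrix $A$ is lower triangular with diagonal entries in $\{0,r\}$, and $C$ is strictly lower triangular. So \eqref{stable} holds. Since $y^i=V^ip$, the output $\sum_{i<J}y^i$ corresponds to $f(w)=1+w+\dots+w^{J-1}$. Lemma \ref{amplify} gives
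\begin{equation}\label{lower}
K\ge\alpha^2\lceil n/k\rceil .
\end{equation}
For $r=0$, a shift register with $k=h$ states has $\psi_h=1$ and $\alpha=1$. This completes the proof of i).

For general $r$, we need a filter with $k$ states whose impulse response is concentrated near the time $k\kappa$. We use the discrete Laguerre functions (see \cite{W91}),
\[
e_i(w)=\frac{\sqrt{1-r^2}}{1-rw}\,B(w)^i,\qquad B(w)=\frac{w-r}{1-rw},\qquad i\ge0 .
\]
They are orthonormal in the Hardy space $H^2$, whose norm is the $\ell^2$ norm of the Taylor coefficients. The identity $(1-rw)e_i=(1-r^2)we_{i-1}-r(1-rw)e_{i-1}$ shows by induction that
\begin{equation}\label{network}
(e_0(w),\dots,e_{k-1}(w))^\top=(I-wA_0)^{-1}b_0 .
\end{equation}
Here $A_0$ is lower triangular, with diagonal entries $r$ and entries $(1-r^2)(-r)^{i-j-1}$ for $i>j$. The entries of $b_0$ are $\sqrt{1-r^2}\,(-r)^i$, $0\le i<k$.

\begin{lemma}\label{laguerre}
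Let $k\ge1$ and $\nu=\lceil k^{2/3}\rceil$. Define $\psi$ by
\[
\phi(w)=\sum_{j\ge1}\psi_jw^{j-1}=\nu^{-1/2}\sum_{i=k-\nu}^{k-1}e_i(w).
\]
If $0<\varepsilon<1$ and $h\le(1-\varepsilon)k\kappa$, then $\alpha^2\ge1-9\varepsilon^{-2}k^{-2/3}$.
\end{lemma}
\begin{proof}
Orthonormality gives $\sum\psi_j^2=1$. Direct calculation shows that
\[
we_0'=\frac{r(B+r)}{1-r^2}\,e_0,\qquad wB'=\frac{(B+r)(1+rB)}{1-r^2}.
\]
With $\beta_i=ri/(1-r^2)$ and $e_{-1}=0$, it follows that
\[
we_i'=\kappa\Big(i+\frac r{1+r}\Big)e_i+\beta_{i+1}(e_{i+1}-e_i)-\beta_i(e_i-e_{i-1}).
\]
The last two terms telescope when we sum over $i$. Therefore
\[
\sqrt\nu\,(w\phi'-k\kappa\phi)=\kappa\sum_{i=k-\nu}^{k-1}\Big(i+\frac r{1+r}-k\Big)e_i
+\beta_k(e_k-e_{k-1})-\beta_{k-\nu}(e_{k-\nu}-e_{k-\nu-1}).
\]
We have $\beta_i\le k\kappa/4$ for $i\le k$, so the right side has $H^2$ norm at most $\kappa\nu^{3/2}+k\kappa$. Hence
\[
\sum_{j\ge1}(j-1-k\kappa)^2\psi_j^2\le\kappa^2(\nu+k/\sqrt\nu)^2\le9\kappa^2k^{4/3}.
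\]
For $j<h$ we have $|j-1-k\kappa|\ge\varepsilon k\kappa$. Chebyshev's inequality now proves Lemma \ref{laguerre}.
\end{proof}

By \eqref{network}, this $\psi$ may be used in \eqref{lower}. To prove iii), take $k=\lceil h/((1-\varepsilon/2)\kappa)\rceil$. If $h/\kappa\ge N$ and $N$ is large in terms of $\varepsilon$, then
\[
\alpha^2\ge1-36\varepsilon^{-2}N^{-2/3}\ge1-\varepsilon,\qquad k\le\frac{h}{(1-\varepsilon)\kappa}.
\]
So \eqref{lower} gives $K\ge(1-\varepsilon)\lceil(1-\varepsilon)\tau\rceil$. The limit \eqref{stair} follows from iii), since $h/\kappa=n/\tau\to\infty$ there.

It remains to prove the lower bound in ii). As $K\ge1$ and $\lceil\tau\rceil\le2\max(1,\tau)$, it is enough to show that $K\ge\tau/5000$. If $h\ge\kappa$, take $k=\lceil1000h/\kappa\rceil\le1001h/\kappa$. Lemma \ref{laguerre} with $\varepsilon=1/2$ gives $\alpha^2\ge1/2$, and \eqref{lower} gives $K\ge\tau/2002$.

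If $h<\kappa$, we replace the cascade by a loop. Choose $\lambda,\varrho\in[0,1)$ such that
\[
1-\lambda^2=\max\{1/h,\ 1-r^2\},\qquad(1-\lambda^2)(1-\varrho^2)=1-r^2 ,
\]
and let $\psi_j=\sqrt{1-\lambda^2}\,\lambda^{j-1}$. Since $r>(h-1)/(h+1)$,
\[
\alpha^2=\lambda^{2(h-1)}=\min\{(1-1/h)^{h-1},\ r^{2(h-1)}\}\ge e^{-4}.
\]
Now take $e_i$, $A_0$ and $b_0$ as in \eqref{network}, with $k=n-1$ and with $\varrho$ in place of $r$. Consider the system
\[
p_{t+1}=u_t,\qquad z_{t+1}=\lambda z_t+\sqrt{1-\lambda^2}\,(A_0z_t+b_0p_t)\,\xi_{t+1}.
\]
Its matrix $A\otimes A+C\otimes C$ is lower triangular, with diagonal entries $0$ and $\lambda^2+(1-\lambda^2)\varrho^2=r^2$. So \eqref{stable} holds.

We have $z=V(A_0z+b_0p)$, where $V$ acts on each coordinate. Iteration gives $z=\sum_{j\ge1}A_0^{j-1}b_0V^jp$, and this sum is finite at each time. The sum of the coordinates of $z$ is therefore $f(V)p$, with $f(w)=w\sum_{i=0}^{n-2}e_i(w)$. Here $\sum f_j^2=n-1$ and $f(1)^2=(n-1)^2(1+\varrho)/(1-\varrho)$. Moreover,
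\[
\frac{1+\varrho}{1-\varrho}\ge\frac1{1-\varrho^2}=\frac{1-\lambda^2}{1-r^2}\ge\frac{\kappa}{4h}.
\]
Lemma \ref{amplify} yields $K\ge e^{-4}(n-1)\kappa/(4h)\ge\tau/(8e^4)\ge\tau/5000$. This completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{threshold}}
For i), let $a=0$ and $u\in\U_d$. Put
\[
x'=\sum_{\ell\le d}x^{(\ell)},\qquad x''=x-x',\qquad P=\|v\|^2_{\Theta(W)}+\|u\|_R^2=\sum_t\E\mathcal F^+(v_t,u_t).
\]
By Lemma \ref{layers}, $\|x'\|_W^2+\|u\|_R^2\le P$ and
\begin{equation}\label{expansion}
\Phi_0(u)=\sum_t\E\mathcal F_1(v_t,u_t)-\sum_{\ell>d}(v,G_\ell v)+2(x'',Gx'+\gamma u)+(x'',Gx'').
\end{equation}
Apply Lemma \ref{tail} with $L=d+1$. Since $d\ge\sigma n\kappa$ and $\kappa\le h$, it gives
\[
\sum_{\ell>d}(v,W_\ell v)\le\varepsilon_n^2P,\qquad\|x''\|_W^2\le\varepsilon_n^2P .
\]
From \eqref{major} we have $\pm G_\ell\le W_\ell$ for all $\ell\ge0$. Hence the second and fourth terms on the right of \eqref{expansion} each have modulus at most $\varepsilon_n^2P$. By polarization, \eqref{major} also gives
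\[
|(x'',Gx'+\gamma u)|\le\|x''\|_W\left(\|x'\|_W^2+\|u\|_R^2\right)^{1/2}\le\varepsilon_nP .
\]
Thus $\Phi_0(u)\ge\sum_t\E(\mathcal F_1-\beta\mathcal F^+)(v_t,u_t)$. By \eqref{margin} and Parseval's identity on each sample path, this is at least $\delta\|u\|^2$. This proves i).

For ii), note that $\mathcal F_1-\beta\mathcal F^+=\mathcal F_{1+\beta}$ when $\gamma=0$, $W=-G$ and $R=0$. By Theorem \ref{main}, it suffices to show that $K>1+\beta$. Since $K$ does not increase with $d$, we may take $d=\lfloor\sigma n\kappa\rfloor$. Then $h/\kappa\ge\sigma n$ and $\tau\ge1/(\sigma+2/n)$. Fix $\varepsilon>0$ with $1-\varepsilon>\sigma$ and $2(1-\varepsilon)>1+\beta$. For large $n$, part iii) of Theorem \ref{main} gives $K\ge2(1-\varepsilon)>1+\beta$. This completes the proof of Theorem \ref{threshold}. \qed

\begin{remark}
If $r>0$ and $n\ge2$, some margin is needed for every finite delay. Take the two-state cascade with $\psi_j=\sqrt{1-r^2}\,r^{j-1}$ and output $p+Vp$. It has $\alpha=r^{d+1}$ and $\Lambda=2$. Let $p=e+\alpha^{-1}V'e$, where $e$ is a nonrandom unit vector vanishing at time $0$. By \eqref{iso}, $\|p\|^2=2$ and $(p,Vp)=\alpha$. Hence $K\ge1+r^{d+1}/2$. For the class of Theorem \ref{main}, the unmodified inequality of \cite{ND} is therefore sufficient on $\U_d$ if and only if $r=0$ and $d\ge n-2$.
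\end{remark}

\begin{remark}
The constants in part ii) of Theorem \ref{main} have not been optimized. For $r>0$ and bounded $(d+2)/\kappa$, we determine $K$ only up to a constant factor. If $\tau_0$ in \eqref{stair} is a positive integer, part iii) places all limit points of $K$ in $[\tau_0,\tau_0+1]$, and part i) shows that both endpoints occur.
\end{remark}

\subsection{Numerical Algorithm}
The bounds \eqref{upper} and \eqref{lower} can be evaluated for given $n$, $r$ and $d$. The following Matlab listing transcribes them, using the filters of Lemma \ref{laguerre}. It has not been run, and no proof depends on it.
\begin{verbatim}
function [lo, hi] = factor_bounds(n, r, d)
%Bounds lo <= K(n,r,d) <= hi, up to rounding errors
h = d+2; kappa = (1+r)/(1-r); tau = n*kappa/h;
%Upper bound: search over J and theta
hi = Inf; th = 0.001:0.001:0.999;
for J = 1:2*ceil(tau)
  eta = exp(2*n*atanh(th) - 2*th*(J*h-1)/kappa);
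  hi = min(hi, min(sqrt(J) + eta.*sqrt(1+tau./(n*th)))^2);
end
%Lower bound: search over the filter order k
lo = 1; e = sqrt(1-r^2)*r.^(0:h-2); E = zeros(n, h-1);
for k = 1:n
  E(k,:) = e; e = filter([-r 1], [1 -r], e);
  nu = ceil(k^(2/3));
  head = sum(E(k-nu+1:k,:), 1)/sqrt(nu);
  lo = max(lo, (1-sum(head.^2))*ceil(n/k));
end
\end{verbatim}

\end{document}
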